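# Learning Interference Networks That Vary Across Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learning under partial interference treats blocks of units as replicates of one unknown network. We ask how many blocks are needed when each block draws its own unobserved network from an unknown collection of $K$. For Gaussian chain graphs with homogeneous ties, known bounded coefficients and randomized treatments, we show that naming even one network that occurs takes $\exp(2^{\Omega(\sqrt{\log K})})$ blocks, provided degrees of order $\sqrt{\log K}$ are allowed. Conversely, $\exp(2^{O(\sqrt{\log K})})$ blocks recover the whole distribution of networks. This upper bound requires that ties are not extremely weak and that the block size is at most $2^{\sqrt{\log_2 K}}$, or the exponential of this when there is no contagion. If all networks on $m$ units are allowed, the two bounds give $\exp(2^{\Theta(m)})$. The lower bound extends to binary treatments and outcomes.

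## 1 INTRODUCTION

Studies of vaccination, schooling and harm reduction often enroll many small communities whose members affect one another. Under *partial interference* [6], these communities, or blocks, are independent, and dependence inside a block can be described by a chain graph [8, 13].

The ties inside a block are frequently unrecorded. Bhattacharya, Malinsky and Shpitser [3] showed that a greedy pseudolikelihood search recovers them consistently, after which causal effects can be estimated on the selected graph. Their guarantee requires every block to have the same labeled network. They suggest parameter sharing and hierarchical modeling as a route to blocks of unequal size. We study a milder departure, in which blocks share their size and all coefficients, and only the network varies.

Social effects can be identified without recovering such networks [9]. Recovering them is a mixture problem, for which two kinds of results are known.

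With real-valued parameters, Gaussian mixtures can require a sample size exponential in the number $K$ of components [11]. Related lower bounds appear in [2, 5, 12]. Rank and sparsity conditions make mixtures of discrete graphical models tractable [1].

With binary parameters, the problem can be much easier. Population recovery needs only about $\log K$ coordinates at a time [15], and moments of order $O(\log K)$ determine a mixture of single-response regressions with binary coefficients [10].

Networks are binary objects, so one might expect the second behavior. We show that they follow neither. For causal inference, this quantifies how much the guarantee of [3] owes to the shared network. For mixture learning, it gives a natural family in which the number of moments needed is $2^{\Theta(\sqrt{\log K})}$. To our knowledge, neither bound on this quantity was known. The lower bound adapts the counting arguments of [2, 12]. The main new argument is the upper bound, Theorem 2.

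## 2 MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS

The running example of [3] is a needle distribution program, with neighborhoods as blocks. Their model implies that if participants 1 and 2 share needles in one neighborhood, then participants 1 and 2 do so in all of them. A more plausible description is that neighborhoods come in several types, each with its own pattern of ties. The analyst does not know the patterns, their frequencies, or which neighborhood has which.

We make the remaining assumptions favorable to the analyst. Ties are homogeneous and satisfy tier symmetry, in the terminology of [3]. The types of ties and their coefficients are known, as are bounds on the number of patterns and on the degree. The analyst succeeds by naming a single pattern that occurs somewhere in the population.

## 3 PRELIMINARIES

### 3.1 Graphical Terminology

A *network* $N$ is a simple undirected graph on $m\ge2$ units, identified with its adjacency matrix. Its quadratic form is
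$$q_N(x)=\sum_{i<j}N_{ij}x_ix_j,\qquad\text{so that}\qquad q_N(x+x')=q_N(x)+x^\top Nx'+q_N(x').$$
We consider networks of maximum degree at most $\Delta$, where $1\le\Delta\le m-1$. The letters $c,C,K_0$ denote positive constants, absolute unless stated otherwise.

### 3.2 Chain Graph Models

In the **Gaussian model**, treatments are randomized doses $\mathbf A\sim\mathcal N(0,I_m)$, and outcomes have density
$$p_N(y\mid a)\propto\exp\Big(-\tfrac12|y|^2+\beta q_N(y)+y^\top(\alpha I+\delta N)a\Big).$$
A tie contributes a *contagion* edge $Y_i-Y_j$ with coefficient $\beta$, and *spillover* edges $A_i\to Y_j$ and $A_j\to Y_i$ with coefficient $\delta$. We assume throughout that
$$|\alpha|\le1,\qquad|\beta|\Delta\le\tfrac12,\qquad|\delta|\Delta\le1 .$$
The *tie strength* $\gamma$ is $|\beta|$ if $\beta\ne0$, and $|\delta|$ otherwise. We assume $\gamma>0$.

In the **binary model**, the covariates $L_i$ are iid with any law on $[-1,1]$, and $\mathbf A,\mathbf Y\in\{0,1\}^m$. Given $\mathbf L=x$,
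$$p_N(a\mid x)\propto\exp\big(a^\top(\theta_1\mathbf 1+\theta_2x+\theta_3Nx)+\theta_4q_N(a)\big),$$
$$p_N(y\mid a,x)\propto\exp\big(y^\top(\theta_5\mathbf 1+\theta_6x+\theta_7Nx+\theta_8a+\theta_9Na)+\theta_{10}q_N(y)\big).$$
Here $|\theta_j|\le\bar\theta$ for some $\bar\theta\ge1$. This family contains the simulation model of [3].

### 3.3 Network Laws

Fix an integer $K\ge2$ and write $\ell=\log_2K$. Let $\mathcal P$ be the set of probability laws $\mu$ supported on at most $K$ networks of degree at most $\Delta$. Each block independently draws an unobserved $N\sim\mu$ and then generates data from $p_N$. The blocks are therefore iid with density $p_\mu=\sum_N\mu(N)p_N$.

Let $n^*$ be the least number of blocks from which some procedure returns a network in the support of $\mu$ with probability at least $2/3$, for every $\mu\in\mathcal P$.

## 4 MODEL SELECTION FOR VARYING NETWORKS

We begin with the lower bound and then develop the converse. Proofs are in the Supplement.

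### 4.1 A Lower Bound

**Theorem 1.** *In the Gaussian model, if $K\ge K_0$ and $\Delta+1\ge\sqrt{2\ell}$, then*
$$\ln n^*\ \ge\ c\,\ell^{-1/4}\,2^{\sqrt{\ell/8}} .$$
*This holds even if the network need only be named up to isomorphism.*

The bound exceeds every quasi-polynomial in $K$. It arises because there are about $2^{s^2/2}$ networks on $s$ units, but at most $(D+1)^{2s}$ moments of order at most $D$. Two laws with disjoint supports can therefore agree on all moments up to order about $2^{s/4}$.

### 4.2 Order of Cancellation Among Networks

Could a more careful construction cancel far more moments? With real-valued ties, $K$ collinear matrices can cancel order $K$ of them. We show that binary ties cannot.

The first tool isolates a large weight. Let $\nu$ be a nonzero real function on a finite set, with at most $K$ nonzero values. Fix a family of maps on this set, called *features*. A *cell of depth $t$* is a nonempty subset of the support of $\nu$ obtained by prescribing the values of $t$ features.

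**Lemma 1.** *For every integer $R\ge2$ there are a cell $\Gamma$ of depth $t\le\ell/\log_2R$, a set $H\subseteq\Gamma$ and a point $N_0\in H$ such that:*

1. *$|\nu(N_0)|\ge(2K)^{-t}\|\nu\|_\infty$;*
2. *every feature takes fewer than $R$ values on $H$;*
3. *$\sum_{N\in\Gamma\setminus H}|\nu(N)|\le|\nu(N_0)|/2$.*

The case $R=2$ is a form of the halving argument behind partial identification [15]. We also need $R$ near $2^{\sqrt\ell}$. Define
$$D_K=\big\lceil5000\,\ell^4\,2^{4\sqrt\ell}\,\big\rceil .$$

**Theorem 2.** *Let $\nu$ be a nonzero real function on the graphs with a finite vertex set $V$, $|V|\ge2$, having at most $K$ nonzero values. There are an integer $0\le k\le D_K$ and a vector $x\in[0,1]^V$ with at most $2\ell$ nonzero entries such that*
$$\Big|\sum_N\nu(N)\,q_N(x)^k\Big|\ \ge\ e^{-D_K}\|\nu\|_\infty .$$

The bound does not depend on $|V|$, and its form is optimal. On $s=\lfloor\sqrt{2\ell}\rfloor$ vertices, the equations $\sum_N\nu(N)q_N^k\equiv0$ for $k\le D$ impose at most $(2D+1)^s$ linear constraints. They have a nonzero solution whenever $2D+1<2^{(s-1)/2}$.

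The proof balances two ways of telling graphs apart. If some vertex has $R$ different neighborhoods among the candidates, prescribing its neighborhood cuts their number by a factor $R$. This can happen only $\ell/\log_2R$ times, and $b$ such prescriptions can be read from one linear measurement modulo $2^b$. Afterwards each vertex has fewer than $R$ neighborhoods, and one measurement modulo a prime of order $\ell R$ separates them. The Chinese remainder theorem merges the two measurements into a single evaluation of $q_N$. The product of the moduli is about $2^{\ell/\log_2R}R$, which is smallest at $R=2^{\sqrt\ell}$.

### 4.3 Minimum Distance Selection

Theorem 2 implies that different network laws generate separated data distributions. In the presence of contagion we show this by evaluating densities at complex arguments. Complex-analytic arguments are used for mixtures with lattice parameters in [7].

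**Lemma 2.** *In the Gaussian model, let $\mu,\mu'\in\mathcal P$ and $D=D_{2K}$. Then*
$$\|p_\mu-p_{\mu'}\|_1\ \ge\ \tfrac12\,e^{-Cm\mathbb 1\{\beta\ne0\}}\Big(\frac{\gamma}{eD}\Big)^{2D}\|\mu-\mu'\|_\infty^2 .$$

We combine this with the minimum distance estimator [4]. We make no claim of computational efficiency.

> **Algorithm 1** MINIMUM DISTANCE SELECTION$(\text{data},\eta)$
> 1. $\mathcal C\leftarrow$ the laws in $\mathcal P$ whose masses are multiples of $1/\lceil K/\eta\rceil$
> 2. $\mathcal S\leftarrow$ the sets $\{p_\mu>p_{\mu'}\}$ for $\mu,\mu'\in\mathcal C$
> 3. $\hat\mu\leftarrow\arg\min_{\mu\in\mathcal C}\max_{S\in\mathcal S}\big|\int_Sp_\mu-\text{fraction of blocks in }S\big|$
> 4. **return** $\hat\mu$ and its heaviest network

**Theorem 3.** *In the Gaussian model, let $0<\varepsilon\le1$. There are $\eta$ and $n$ with*
$$\ln n\ \le\ C\Big(\ell^5\,2^{4\sqrt\ell}\ln\frac e\gamma+\ln\frac m\varepsilon+m\,\mathbb 1\{\beta\ne0\}\Big)$$
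*for which the following holds for every $\mu\in\mathcal P$. With probability at least $2/3$, Algorithm 1 applied to $n$ blocks returns $\hat\mu$ with $\|\hat\mu-\mu\|_1\le\varepsilon$, together with a network in the support of $\mu$.*

Substitution in Theorems 1 and 3 gives two corollaries for the Gaussian model.

**Corollary 3.1.** *Let $K\ge K_0$, $\Delta+1\ge\sqrt{2\ell}$ and $\gamma\ge\exp(-2^{\sqrt\ell})$. Suppose that $m\le2^{\sqrt\ell}$, or that $\beta=0$ and $m\le\exp(2^{\sqrt\ell})$. Then*
$$\tfrac13\sqrt{\log_2K}\ \le\ \log_2\ln n^*\ \le\ 6\sqrt{\log_2K}.$$

**Corollary 3.2.** *Allow all network laws, so that $\Delta=m-1$ and $K=2^{m(m-1)/2}$. If $\gamma\ge m^{-2}$ and $m$ is large enough, then*
$$m/5\ \le\ \log_2\ln n^*\ \le\ 3m .$$

### 4.4 Binary Treatments and Outcomes

The obstruction does not depend on Gaussianity or on small coefficients.

**Theorem 4.** *In the binary model, let $\Delta+1\ge\sqrt{2\ell}$. The following hold even if the network need only be named up to isomorphism.*

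1. *If $K\ge K_0$, then $\ln n^*\ge c\,\ell^{-1}2^{\sqrt{\ell/2}}$, where $c$ and $K_0$ depend only on $\bar\theta$.*
2. *If the covariate takes finitely many values, then $n^*=\infty$ once $K$ exceeds a constant depending only on their number.*

## 5 EXAMPLES

**Blocks of 32 units.** The experiments of [3] include 2-regular networks on 32 units with binary $L_i$, $A_i$ and $Y_i$. A block then has $8^{32}$ possible values, while there are $31!/2>8^{32}$ labeled cycles through all the units. The distributions $p_N$ of these cycles are linearly dependent. Normalizing the positive and negative parts of a dependence gives two laws on labeled cycles with disjoint supports and identical observed data.

**Anonymized records.** Suppose all blocks share one network, but the labels are shuffled independently in each. This is a law on at most $m!$ networks. In the Gaussian model with $\gamma\ge m^{-2}$, Theorem 3 recovers the network up to isomorphism from $\exp(2^{O(\sqrt{m\log m})})$ blocks.

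**Overall effects.** Our lower bounds concern the networks, and average effects can remain easy to estimate. In the Gaussian model $\mathbb E[\mathbf Y\mid\mathbf A]=\bar G\mathbf A$ for a matrix $\bar G$ depending on $\mu$. The population average overall effect of raising every dose by $t$ is $t\,\mathbf 1^\top\bar G\mathbf 1/m$. The sample mean of $t(\mathbf 1^\top\mathbf Y)(\mathbf 1^\top\mathbf A)/m$ is unbiased for it. By the covariance bound in the Supplement, its variance is at most $150t^2/n$ for every $K$. Thus a pipeline that first recovers the networks can need doubly exponentially many blocks in $m$, when the effect itself needs a number independent of $m$.

## 6 CONCLUSION

We have determined, up to a constant in the top exponent, the cost of dropping the shared network assumption of [3] in Gaussian chain graphs with known coefficients. Under the conditions of Corollary 3.1, it is $\exp(2^{\Theta(\sqrt{\log K})})$ blocks. We have not determined that constant, and we do not know whether the term $m$ in Theorem 3 is necessary under contagion. Upper bounds for unknown coefficients, and for the binary model with a continuous covariate, also remain open.

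---

# Supplementary Material

## COVARIANCE OF THE GAUSSIAN MODEL

Put $\Omega_N=I-\beta N$ and $G_N=\Omega_N^{-1}(\alpha I+\delta N)$. Then $\mathbf Y\mid\mathbf A\sim\mathcal N(G_N\mathbf A,\Omega_N^{-1})$. Since $\|N\|\le\Delta$, the eigenvalues of $\Omega_N$ lie in $[1/2,3/2]$ and $\|G_N\|\le4$. The covariance of $(\mathbf A,\mathbf Y)$ is
$$\Sigma_N=T\begin{pmatrix}I&0\\0&\Omega_N^{-1}\end{pmatrix}T^\top,\qquad T=\begin{pmatrix}I&0\\G_N&I\end{pmatrix}.$$
Both $\|T\|$ and $\|T^{-1}\|$ are at most 5. Hence the eigenvalues of $\Sigma_N$ lie in $[1/\kappa,\kappa]$ with $\kappa=50$.

## THE HARD FAMILY

Both lower bounds use the following construction. Let $s=\lfloor\sqrt{2\ell}\rfloor\le\Delta+1$. Let $\mathcal F$ contain one graph from each isomorphism class on the first $s$ units, with all other units isolated. For $s\ge2$,
$$\big(2^{(s-1)/2}/s\big)^s<2^{s(s-1)/2}/s!\le|\mathcal F|\le K.\tag{1}$$
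The isolated units are independent of the rest and have the same law for every $N\in\mathcal F$, so we discard them.

Suppose a nonzero $\nu:\mathcal F\to\mathbb R$ has sum zero. Scale it so that $\|\nu\|_1=2$. Its positive and negative parts are laws $\mu_+,\mu_-\in\mathcal P$, and no network in one support is isomorphic to a network in the other. A successful procedure outputs a network isomorphic to one in the support of $\mu_+$ with probability at least $2/3$ under $\mu_+$, and at most $1/3$ under $\mu_-$. Subadditivity of total variation over independent blocks gives
$$n^*\ \ge\ \frac1{3\,\mathrm{TV}(p_{\mu_+},p_{\mu_-})}.\tag{2}$$

## PROOFS

### Theorem 1

*Proof.* Let $D+1=\lfloor2^{(s-1)/4}/\sqrt s\rfloor$. There are at most $(D+1)^{2s}$ monomials of degree at most $D$ in $2s$ variables. By (1), this is less than $|\mathcal F|$. Hence some nonzero $\nu$ satisfies $\sum_N\nu(N)\mathbb E_N[f(\mathbf A,\mathbf Y)]=0$ for all polynomials $f$ of degree at most $D$. Taking $f=1$ shows that $\nu$ has sum zero. Scale it so that $\|\nu\|_1=2$.

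We pass from moments to total variation by a Hermite expansion, as in [16]. Divide the data by $\sqrt\kappa$. The covariance under $N$ then has eigenvalues $1-\lambda_i$ with $0\le\lambda_i\le\rho:=1-\kappa^{-2}$. Its density ratio $r_N$ with respect to the standard Gaussian law $\varphi$ is bounded. Let $r_{N,j}$ be the component of $r_N$ of Hermite degree $j$ in $L^2(\varphi)$.

For $X\sim\mathcal N(0,1-\lambda)$, the odd Hermite polynomials have mean zero, and
$$\frac{(\mathbb E\,\mathrm{He}_{2k}(X))^2}{(2k)!}=\binom{2k}k4^{-k}\lambda^{2k}.$$
The decomposition by degree is rotation invariant. Diagonalizing the covariance therefore gives
$$\sum_j\rho^{-j/2}\|r_{N,j}\|_2^2=\prod_{i=1}^{2s}\big(1-\lambda_i^2/\rho\big)^{-1/2}\le(1-\rho)^{-s}=\kappa^{2s}.$$
Thus $\|\sum_{j>D}r_{N,j}\|_2\le\kappa^s\rho^{D/4}$. The components of $\sum_N\nu(N)r_N$ of degree at most $D$ vanish, so
$$\mathrm{TV}(p_{\mu_+},p_{\mu_-})\le\tfrac12\Big\|\sum_N\nu(N)r_N\Big\|_2\le\kappa^se^{-D/(4\kappa^2)}.$$
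By (2), $\ln n^*\ge D/(4\kappa^2)-s\ln\kappa-\ln3$. Since $\sqrt{2\ell}-1\le s\le\sqrt{2\ell}$, the result follows for large $K$. ∎

### Lemma 1

*Proof.* Call a cell $\Gamma$ of depth $t$ *admissible* if $|\Gamma|\le KR^{-t}$. The whole support is admissible at depth 0. Cells are nonempty, so admissibility forces $t\le\ell/\log_2R$.

Choose an admissible pair $(\Gamma,t)$ maximizing $(2K)^t\max_\Gamma|\nu|$, and let $N_0$ attain $\max_\Gamma|\nu|$. Comparison with depth 0 gives claim 1. Put
$$H=\{N\in\Gamma:|\nu(N)|>|\nu(N_0)|/(2K)\}.$$
Claim 3 follows from $|\Gamma|\le K$.

Suppose some feature takes $R$ distinct values on $H$. These values define $R$ disjoint subcells of $\Gamma$, and one of them has size at most $|\Gamma|/R$. It is admissible at depth $t+1$ and contains a point of $H$. Its objective is therefore strictly larger than that of $(\Gamma,t)$, a contradiction. This proves claim 2. ∎

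### Theorem 2

*Proof.* Write $\mathsf e(t)=\exp(2\pi\mathrm it)$.

**Step 1: reduce to at most $2\ell$ vertices.** Apply Lemma 1 with $R=2$ and the entries $N_{ij}$ as features. Every entry is constant on $H$, so $H$ is a single graph. The resulting cell prescribes at most $\ell$ entries, and the sum of $\nu$ over it has absolute value at least $\frac12(2K)^{-\ell}\|\nu\|_\infty$.

Choose $W\subseteq V$ containing the endpoints of those entries, with $2\le s:=|W|\le2\ell$. For a graph on $W$, let $\nu'$ be the sum of $\nu$ over all graphs that induce it. Then $\nu'$ has at most $K$ nonzero values, and the sum over the cell is a sum of some of them. Hence
$$\|\nu'\|_\infty\ge(2K)^{-\ell-1}\|\nu\|_\infty .$$
For vectors supported on $W$, the form $q_N$ depends only on the induced graph. In Steps 2 and 3 all graphs have vertex set $W$.

**Step 2: construct two modular measurements.** Apply Lemma 1 to $\nu'$, with $R=\lceil2^{\sqrt\ell}\rceil$ and the rows of the adjacency matrix as features. We obtain $N_0\in H\subseteq\Gamma$ with
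$$|\nu'(N_0)|\ge(2K)^{-2\ell-1}\|\nu\|_\infty.\tag{3}$$
The cell $\Gamma$ prescribes the rows indexed by a set $B$ of size $b\le\sqrt\ell$.

Put $P=2^b$. Let $v$ have entries $1,2,\dots,2^{b-1}$ on $B$ and zero elsewhere. Then $(Nv)_j\in\{0,\dots,P-1\}$ has binary digits $(N_{ij})_{i\in B}$. Consequently, for $N$ in the support of $\nu'$,
$$(N-N_0)v\equiv0\pmod P\iff N\in\Gamma.\tag{4}$$

By Bertrand's postulate there is a prime $Q$ with $sR<Q\le2sR$, and it is odd. As $N$ ranges over $H$, the matrices $N-N_0$ have fewer than $sR$ distinct nonzero rows in total. Each has entries in $\{0,\pm1\}$, so it is orthogonal modulo $Q$ to exactly a fraction $1/Q$ of the vectors in $\{0,\dots,Q-1\}^W$. Some vector $w$ is therefore orthogonal to none of them. For $N\in H$,
$$(N-N_0)w\equiv0\pmod Q\iff N=N_0.\tag{5}$$

**Step 3: merge the measurements.** Let $M=P^2Q^2$. Since $P\le2^{\sqrt\ell}$ and $Q\le8\ell\,2^{\sqrt\ell}$, we have $M\le64\ell^22^{4\sqrt\ell}$. Draw $u$ and $u'$ independently and uniformly from $\{0,\dots,P-1\}^W$ and $\{0,\dots,Q-1\}^W$, and set
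$$y=Q^2(v+Pu)+P^2(w+Qu').$$
Expanding the quadratic form gives, for every $N$,
$$\frac{q_N(y)}M\equiv\frac{Q^2q_N(v)}{P^2}+\frac{P^2q_N(w)}{Q^2}+\frac{Q^2\,u^\top Nv}P+\frac{P^2\,u'^\top Nw}Q\pmod1.$$
The first two terms do not depend on $u$ or $u'$. Since $P$ and $Q$ are coprime, orthogonality of characters gives
$$\mathbb E\,\mathsf e\Big(\frac{q_N(y)-q_{N_0}(y)}M\Big)=\omega_N\,\mathbb 1\{(N-N_0)v\equiv0\bmod P\}\,\mathbb 1\{(N-N_0)w\equiv0\bmod Q\},$$
where $|\omega_N|=1$.

Multiply by $\nu'(N)$ and sum over $N$. By (4) and (5), only $N_0$ and members of $\Gamma\setminus H$ contribute. By claim 3 of Lemma 1, the sum has modulus at least $|\nu'(N_0)|/2$. Some realization of $y$ therefore satisfies
$$\Big|\sum_N\nu'(N)\,\mathsf e\big(q_N(y)/M\big)\Big|\ge\tfrac12|\nu'(N_0)|\ge2^{-7\ell^2}\|\nu\|_\infty.\tag{6}$$
The last inequality uses (3) and $(\ell+1)(2\ell+1)+1\le7\ell^2$. Reducing $y$ modulo $M$ does not change the left side, so we may take $y\in\{0,\dots,M-1\}^W$.

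**Step 4: pass to moments.** Let $x=y/M$, extended by zero to $V$, and put $\sigma_k=\sum_N\nu(N)q_N(x)^k$. The sum in (6) equals $\sum_k(2\pi\mathrm iM)^k\sigma_k/k!$.

Write $D=D_K$, and note that $D\ge70M\ell^2$. We have $0\le2\pi Mq_N(x)\le4\pi M\ell^2\le D/(2e)$. Using $k!\ge(k/e)^k$, the terms with $k>D$ contribute at most
$$K\|\nu\|_\infty\sum_{k>D}2^{-k}=2^{\ell-D}\|\nu\|_\infty\le\tfrac12\,2^{-7\ell^2}\|\nu\|_\infty .$$
The remaining terms contribute at most $e^{2\pi M}\max_{k\le D}|\sigma_k|$. Hence
$$\max_{k\le D}|\sigma_k|\ge2^{-7\ell^2-1}e^{-2\pi M}\|\nu\|_\infty\ge e^{-D}\|\nu\|_\infty.\qquad∎$$

### Lemma 2

*Proof.* Let $\nu=\mu-\mu'\ne0$, $f=\sum_N\nu(N)p_N$ and $\tau=\|f\|_1$. The function $\nu$ has at most $2K$ nonzero values, and $\|\nu\|_1\le2$.

**Case $\beta\ne0$.** The Fourier transform of $f$ is $\hat f(\xi)=\sum_N\nu(N)e^{-\xi^\top\Sigma_N\xi/2}$. Its modulus is at most $\tau$, and also at most $2e^{-|\xi|^2/(2\kappa)}$. Taking the geometric mean gives $|\hat f(\xi)|\le\sqrt{2\tau}\,e^{-|\xi|^2/(4\kappa)}$. Both sides of the Fourier inversion formula extend to entire functions, so for $z\in\mathbb C^{2m}$,
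$$|f(z)|\le\sqrt{2\tau}\,(\kappa/\pi)^m\,e^{\kappa|\operatorname{Im}z|^2}.\tag{7}$$

Put $\tilde\nu(N)=\nu(N)\det(\Omega_N)^{1/2}$, so that $\|\tilde\nu\|_\infty\ge2^{-m/2}\|\nu\|_\infty$. Let $k\le D$ and $x$ be given by Theorem 2 for $\tilde\nu$. Evaluating $f$ at $a=0$ and $y=tx$ gives the entire function
$$g(t):=(2\pi)^me^{t^2|x|^2/2}f(0,tx)=\sum_N\tilde\nu(N)\exp\big(\beta t^2q_N(x)\big).$$
By (7) and $|x|^2\le m$, we have $|g(t)|\le e^{Cm}\sqrt{2\tau}$ on the circle $|t|=1$. Cauchy's estimate for the coefficient of $t^{2k}$ yields
$$\frac{|\beta|^k}{k!}\,e^{-D}\,2^{-m/2}\|\nu\|_\infty\le e^{Cm}\sqrt{2\tau}.$$
Since $|\beta|\le1$ and $k!\le D^D$, the claim follows.

**Case $\beta=0$.** Associate with $N$ the bipartite graph on $2m$ vertices with adjacency matrix $\left(\begin{smallmatrix}0&N\\N&0\end{smallmatrix}\right)$. This map is injective, and the quadratic form of the image at $(u,v)$ is $u^\top Nv$. Put $\ell'=\log_2(2K)$. Theorem 2 gives $k\le D$ and vectors $u,v$ with $|u|^2+|v|^2\le2\ell'$ such that
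$$\Big|\sum_N\nu(N)(u^\top Nv)^k\Big|\ge e^{-D}\|\nu\|_\infty .$$
Here $k\ge1$, because $\nu$ has sum zero.

Let $U_1=u^\top(\mathbf Y-\alpha\mathbf A)$ and $U_2=v^\top\mathbf A$. Under $p_N$ they are centered and jointly Gaussian, with
$$\operatorname{Var}U_1\le2|u|^2,\qquad\operatorname{Var}U_2=|v|^2,\qquad\operatorname{Cov}(U_1,U_2)=\delta u^\top Nv .$$
Let $h_k(t)=\mathbb E(t+\mathrm i|v|Z)^k$, with $Z$ standard normal, be the Hermite polynomial for variance $|v|^2$. Consider the statistic $S=U_1^kh_k(U_2)$, which does not depend on $N$. Comparing coefficients of $t_1^kt_2^k$ in
$$\mathbb E_N\,e^{t_1U_1+t_2U_2-t_2^2|v|^2/2}=e^{t_1^2\operatorname{Var}U_1/2+t_1t_2\delta u^\top Nv}$$
gives $\mathbb E_NS=k!\,(\delta u^\top Nv)^k$.

The inequalities of Hölder, Jensen and Minkowski, together with $\|Z\|_{4k}\le2\sqrt k$, give
$$(\mathbb E_NS^2)^{1/2}\le\|U_1\|_{4k}^k\,\|h_k(U_2)\|_4\le\big(2\sqrt{2k}\,|u|\big)^k\big(4\sqrt k\,|v|\big)^k\le(12\ell'k)^k .$$
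By Cauchy–Schwarz,
$$k!\,|\delta|^ke^{-D}\|\nu\|_\infty\le\Big|\int Sf\Big|\le\sqrt\tau\,\Big(\int S^2|f|\Big)^{1/2}\le\sqrt{2\tau}\,(12\ell'k)^k .$$
Using $k!\ge(k/e)^k$, $|\delta|\le1$ and $12e\ell'\le D$, we obtain $\sqrt{2\tau}\ge(|\delta|/(eD))^D\|\nu\|_\infty$. ∎

### Theorem 3

*Proof.* Let $\tau_0$ be the bound of Lemma 2 evaluated at $\|\mu-\mu'\|_\infty=\varepsilon/(2K)$. Set $\eta=\tau_0/5$ and $J=\lceil K/\eta\rceil$. Rounding the cumulative masses of $\mu$ to multiples of $1/J$ produces a law in $\mathcal C$ within $\ell_1$ distance $\eta$ of $\mu$. Also $|\mathcal C|\le(2^{m^2}(J+1))^K$.

The minimum distance estimator over a finite family satisfies [4, Chapter 6]
$$\|p_{\hat\mu}-p_\mu\|_1\le3\min_{\mu'\in\mathcal C}\|p_{\mu'}-p_\mu\|_1+4\max_{S\in\mathcal S}\Big|\int_Sp_\mu-\text{fraction of blocks in }S\Big|.$$
Take $n=\lceil8\eta^{-2}\ln(6|\mathcal C|^2)\rceil$. By Hoeffding's inequality and a union bound, the last maximum is at most $\eta/4$ with probability at least $2/3$. On this event $\|p_{\hat\mu}-p_\mu\|_1\le4\eta<\tau_0$, so Lemma 2 gives $\|\hat\mu-\mu\|_\infty<\varepsilon/(2K)$.

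The difference $\hat\mu-\mu$ has at most $2K$ nonzero values, so $\|\hat\mu-\mu\|_1\le\varepsilon$. The heaviest network of $\hat\mu$ has mass at least $1/K$, and therefore has positive mass under $\mu$.

Finally, $\ln n\le C\ln(mK/\eta)$, while $D_{2K}\le C\ell^42^{4\sqrt\ell}$ and $\ln(eD_{2K})\le C\ell$. Substituting the value of $\eta$ gives the stated bound. ∎

### Theorem 4

*Proof.* For $N\in\mathcal F$ and $a,y\in\{0,1\}^s$, write $F_{N,a,y}(x)=p_N(a\mid x)\,p_N(y\mid a,x)$. Put
$$r+1=\big\lfloor2^{(s-1)/2}/(4s)\big\rfloor,\qquad h=1/(\bar\theta s).$$
Work in $L^2$ of the law of $(L_1,\dots,L_s)$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ in $x_j$. Since the law is a product, these projections commute, and $\Pi=\Pi_1\cdots\Pi_s$ has rank at most $(r+1)^s$.

The vectors $(\Pi F_{N,a,y})_{a,y}$ lie in a space of dimension at most $(4(r+1))^s$. By (1), this is less than $|\mathcal F|$. Hence some $\nu$ with $\|\nu\|_1=2$ satisfies $\sum_N\nu(N)\Pi F_{N,a,y}=0$ for all $a,y$. Summing over $a,y$ and using $\Pi1=1$ shows that $\nu$ has sum zero. Therefore
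$$\mathrm{TV}(p_{\mu_+},p_{\mu_-})\le4^s\max_{N,a,y}\|(I-\Pi)F_{N,a,y}\|_2\le4^ss\max_{N,a,y,j}\|(I-\Pi_j)F_{N,a,y}\|_2 .\tag{8}$$
The second inequality follows from $I-\Pi=\sum_j\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)$.

If the covariate takes at most $r+1$ values, then $\Pi_j=I$ and (8) is zero. Since $r\to\infty$ as $K\to\infty$, claim 2 follows from (2).

For claim 1, fix real values of all coordinates except $x_j$. In either factor of $F_{N,a,y}$, the coefficient of $x_j$ in the exponent has absolute value at most $\bar\theta s$ for every configuration. If $|\operatorname{Im}x_j|\le h$, every term of the normalizing sum thus has argument in $[-1,1]$. Because $\cos1>1/2$, the modulus of that sum is at least half its value at $\operatorname{Re}x_j$. The modulus of the numerator is unchanged. So $F_{N,a,y}$ is analytic and bounded by 4 in this strip.

The strip contains the Bernstein ellipse with parameter $1+h$. A function analytic and bounded by $M$ inside the Bernstein ellipse with parameter $\rho$ is within $2M\rho^{-r}/(\rho-1)$ of a polynomial of degree at most $r$, uniformly on $[-1,1]$ [14, Theorem 8.2]. Hence
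$$\|(I-\Pi_j)F_{N,a,y}\|_2\le8h^{-1}(1+h)^{-r}.$$
Combining this with (8), (2) and $\ln(1+h)\ge h/2$ gives
$$\ln n^*\ge\frac r{2\bar\theta s}-C(s+\ln\bar\theta).$$
For large $K$, this is at least $c\,\ell^{-1}2^{\sqrt{\ell/2}}$, with $c$ depending only on $\bar\theta$. ∎
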